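\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\fR}{\mathfrak R}
\newcommand{\bD}{\mathbf D}
\newcommand{\tD}{\tilde{\mathbf D}}
\newcommand{\tth}{\tilde\theta}
\newcommand{\one}{\mathbf 1}
\newcommand{\GBT}{\mathrm{GBT}}

\title{A short proof of monotonicity for preference learning \\ with diffusion embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An alternative should not lose points because a user has spoken in its favor.
Fageot, Blanchard, Bareilles and Hoang proved that linear Generalized Bradley-Terry models offer this guarantee, called \emph{monotonicity}, whenever the alternatives are described by a diffusion embedding.
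Their proof differentiates the learned scores along a deformation of the loss, and determines the sign of the derivative from an inequality on inverse matrices.
We give a direct proof of the same theorem.
If the favored alternative lost points, we gather all alternatives that lost at least as much, and we add up the first-order optimality conditions over this set.
The embedding makes the resulting sum positive, while convexity makes it nonpositive.
The argument fits in about a page and covers every root law, every Laplacian prior and every diffusion embedding, including those with a singular Gram matrix.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Scoring alternatives from pairwise comparisons is a basic task in recommendation, voting and AI alignment.
To score alternatives that nobody has compared, one usually makes the score a linear function of an embedding.
This has a price, as reporting a preference for $a$ may then lower the score of $a$.
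The main theorem of Fageot, Blanchard, Bareilles and Hoang~\cite[Theorem~1]{FBBH} rules this out for linear Generalized Bradley-Terry (GBT) models built on \emph{diffusion embeddings}.

Their proof has several stages.
Each edit of the dataset is interpolated by a path of losses, along which the minimizer is differentiated by the implicit function theorem.
Woodbury's identity expresses the derivative through the Gram matrix and a Hessian.
Its sign comes from an entrywise inequality for inverses of super-Laplacian matrices, proved with a killed random walk, and from a passage to the limit.
The derivative is then integrated.

A basic case suggests that less is needed.
Without embeddings or prior similarities, the optimality conditions say that each score is proportional to a \emph{surplus}: the results that the alternative obtained, minus those that the model expects of it.
Suppose that the results of $a$ improve and yet its score drops.
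Consider the group of alternatives whose scores drop at least as much as that of $a$.
Comparisons inside the group cancel in its total surplus.
Against outsiders, the group's results are no worse than before, and the model now expects less of it.
So its total surplus cannot have dropped, although every one of its scores did, which is absurd.
With an embedding, however, a score depends on the surpluses of many alternatives, through a matrix that may be singular.
This leads to our question.
\begin{center}
\emph{Does one sum over one group prove monotonicity for all diffusion embeddings?}
\end{center}

\paragraph{Contributions.}
We show that it does, and obtain a self-contained proof of \cite[Theorem~1]{FBBH} under its original hypotheses (Theorem~\ref{th:main}).
The proof compares the two minimizers directly, however many edits separate the datasets.
It uses the first-order conditions and two sign checks.
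It needs no path of losses, no Hessian, no matrix identity, no estimate on the inverse of a super-Laplacian matrix, and no intermediate class of ``good'' embeddings.

The appendices give two complements, neither of which is used in the main proof.
We recover in a few lines the monotonicity result for good embeddings~\cite[Theorem~3]{FBBH}.
We also show that, with a diffusion embedding, no alternative gains more than the favored one.

\paragraph{Related works.}
The models considered here descend from that of Bradley and Terry~\cite{BT}, whose maximum likelihood ranking was studied axiomatically in~\cite{GHL}.
Noothigattu, Peters and Procaccia~\cite{NPP} proved monotonicity of maximum likelihood for a large class of random utility models, without embeddings or priors.
The idea of splitting the alternatives according to how their scores moved is already used there, and it is a standard route to comparison principles on graphs (see e.g.~\cite{MOS}).
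GBT models were introduced and proved monotone in~\cite{FFHV}, by differentiating the optimality conditions.
This method was extended to embeddings in~\cite{FBBH}, which contains the only earlier proof of Theorem~\ref{th:main} that we know, and to nonlinear models in~\cite{BFH}.
The more recent work~\cite{SCoRa} establishes \emph{pairwise} monotonicity for models that mix comparisons and ratings.
That property concerns the score difference of the two compared alternatives and holds for every embedding, so it does not control individual scores.

On the matrix side, the Gram matrices of diffusion embeddings are symmetric potentials in the sense of finite potential theory~\cite{CD,DMS}.
For such a matrix $X$, Dellacherie, Mart\'inez and San Mart\'in~\cite[Theorems~1.1 and~3.1]{DMS} proved that $\langle (Xu-\one)^+,u\rangle\ge 0$ for all $u$, treating singular matrices through $X+\lambda I$.
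Our Lemma~\ref{lem:level} is a strict version of their inequality for a single level set, and integrating it over the levels gives theirs back.
We prove it from scratch.
What we add to these two lines of work is the observation that they give opposite signs to the same sum.

\paragraph{Paper structure.}
Section~\ref{sec:monotonicity} defines monotonicity.
Section~\ref{sec:model} recalls the model and states the theorem, which Section~\ref{sec:proof} proves.
Section~\ref{sec:conclusion} discusses the scope of the argument.

\section{Monotonicity of Scoring Algorithms}
\label{sec:monotonicity}

In this section and the next, we recall the setting of~\cite{FBBH}, from which all definitions are taken.

\subsection{Notations and edits of datasets}

Let $\cA=\{1,\dots,A\}$ be the set of alternatives, and let $\fR=-\fR\subseteq\R$ be the set of comparison values.
A dataset $\bD$ is a finite list of samples $(c,d,r)$, with $c\neq d$ in $\cA$ and $r\in\fR$.
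Larger values of $r$ speak for $c$, and a pair may occur several times.
We write $e_c$ for the basis vectors of $\R^A$, and $\one_S=\sum_{c\in S}e_c$ for $S\subseteq\cA$.

Datasets are edited by four operations.
An \emph{exchange} rewrites a sample $(c,d,r)$ as $(d,c,-r)$.
A \emph{shuffle} reorders the list.
An \emph{append} adds a sample.
An \emph{update} changes the value $r$ of a sample.

\subsection{Monotonicity}

\begin{definition}[Favoring $a$]
We write $\bD\preceq_a\tD$ if $\tD$ results from $\bD$ by a finite sequence of
(i) exchanges,
(ii) shuffles,
(iii) appends of $(a,b,\max\fR)$ or $(b,a,-\max\fR)$, when $\fR$ has a maximum, and
(iv) updates that raise $r$ in a sample $(a,b,r)$ or lower it in a sample $(b,a,r)$.
The opponent $b$ may vary along the sequence.
\end{definition}

\begin{definition}[Monotonicity]
A map $\theta^*$ from datasets to $\R^A$ is \emph{monotone} if $\theta^*_a(\bD)\le\theta^*_a(\tD)$ whenever $a\in\cA$ and $\bD\preceq_a\tD$.
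\end{definition}

\section{Linear GBT and Diffusion Embeddings}
\label{sec:model}

\subsection{The model}

A \emph{root law} is a symmetric probability distribution $f$ on $\fR$ with finite exponential moments~\cite{FFHV}.\footnote{Symmetry is left implicit in~\cite{FBBH}, where it is used in Section~4.1 to make the loss invariant under exchanges.}
Its cumulant-generating function $\Phi_f(t)=\log\int e^{rt}\,df(r)$ is even, differentiable and convex.
The derivative $\Phi_f'(t)=\int re^{rt}\,df(r)\big/\int e^{rt}\,df(r)$ is an average of elements of $\fR$, so $\Phi_f'\le\max\fR$ when this maximum exists.

An \emph{embedding} is a matrix $x\in\R^{D\times A}$, and $X=x^Tx$ denotes its Gram matrix.
A \emph{Laplacian} matrix is a symmetric matrix with nonpositive off-diagonal entries and zero row sums.

\begin{definition}[Linear GBT with diffusion prior]
Fix a root law $f$, a constant $\sigma>0$, an embedding $x$ and a Laplacian matrix $L\in\R^{A\times A}$.
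The \emph{energy} of $\theta\in\R^A$ for a dataset $\bD$ is
\[
E_\bD(\theta)=\frac12\theta^TL\theta+\sum_{(c,d,r)\in\bD}\Big(\Phi_f(\theta_c-\theta_d)-r(\theta_c-\theta_d)\Big).
\]
The model outputs $\GBT_{f,\sigma,x,L}(\bD)=x^T\beta^*$, where $\beta^*\in\R^D$ is the unique minimizer of the strongly convex loss $\|\beta\|^2/(2\sigma^2)+E_\bD(x^T\beta)$.
\end{definition}

\subsection{The monotonicity theorem}

\begin{definition}[Diffusion embedding]
A matrix is \emph{super-Laplacian} if it is symmetric, with nonpositive off-diagonal entries and positive row sums.
We call $x$ a \emph{diffusion embedding} if $(X+\lambda I)^{-1}$ is super-Laplacian for every $\lambda>0$.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{FBBH}}]
\label{th:main}
If $x$ is a diffusion embedding, then $\GBT_{f,\sigma,x,L}$ is monotone for every root law $f$, every $\sigma>0$ and every Laplacian matrix $L$.
\end{theorem}

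The proof is given in Section~\ref{sec:proof}.

\subsection{Example: classes of alternatives}

The motivating example of \cite[Theorem~2]{FBBH} stacks $sI$, for some $s\in\R$, under the one-hot encoding of a partition of $\cA$.
Then $X+\lambda I$ is block diagonal.
A class of size $n$ gives the block $\mu I+J$, where $\mu=s^2+\lambda$ and $J$ is the all-ones matrix.
Its inverse $\mu^{-1}\big(I-J/(n+\mu)\big)$ has negative off-diagonal entries and row sums $1/(n+\mu)$, so Theorem~\ref{th:main} applies.
When $s=0$ and some class has at least two members, $X$ is singular, so the proof must not invert $X$.

\section{The proof}
\label{sec:proof}

Section~\ref{sec:facts} reads three facts off the definitions.
Section~\ref{sec:level} shows that diffusion embeddings make certain sums positive.
Section~\ref{sec:end} shows that a failure of monotonicity would make one of these sums nonpositive.

\subsection{Optimality and dataset operations}
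\label{sec:facts}

Let $\theta=\GBT_{f,\sigma,x,L}(\bD)$.
The gradient of the loss vanishes at $\beta^*$, that is, $\beta^*=-\sigma^2x\nabla E_\bD(\theta)$.
Multiplying by $x^T$ gives
\begin{equation}
\label{eq:opt}
\theta=-\sigma^2X\,\nabla E_\bD(\theta).
\end{equation}
The other two facts describe the energy as a function on $\R^A$.
\begin{itemize}
\item[(E1)] \emph{$E_\bD$ is a finite sum of terms $\varphi(\theta_c-\theta_d)$, each $\varphi$ being differentiable and convex.}

Indeed, $\Phi_f$ is convex and $\theta^TL\theta=\sum_{c<d}|L_{cd}|(\theta_c-\theta_d)^2$.

\item[(E2)] \emph{If $\bD\preceq_a\tD$, then $G=E_{\tD}-E_\bD$ is a finite sum of terms $\psi(\theta_a-\theta_b)$, each $\psi$ being differentiable and nonincreasing.}

Indeed, shuffles leave the energy unchanged, and so do exchanges since $\Phi_f$ is even.
An append favoring $a$ adds $\psi(t)=\Phi_f(t)-t\max\fR$.
An update favoring $a$, from $r$ to $\tilde r$, adds $\psi(t)=-|\tilde r-r|\,t$.
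\end{itemize}

\subsection{Diffusion embeddings give positive sums on level sets}
\label{sec:level}

\begin{lemma}
\label{lem:level}
Let $x$ be a diffusion embedding, $u\in\R^A$ and $\delta=Xu$.
If $\delta_a>0$ and $S=\{c\in\cA:\delta_c\ge\delta_a\}$, then $\one_S^Tu>0$.
\end{lemma}

\begin{proof}
We have $\delta_c>0$ for $c\in S$, and $\delta_c>\delta_d$ for $c\in S$, $d\notin S$.
Fix $\lambda>0$ so small that $z=\delta+\lambda u$ also satisfies these finitely many strict inequalities.
Then $u=\Delta z$, where $\Delta=(X+\lambda I)^{-1}$ is super-Laplacian.
In terms of the row sums $\kappa_c>0$ of $\Delta$, this reads $u_c=\kappa_cz_c+\sum_{d\neq c}|\Delta_{cd}|(z_c-z_d)$.
When we sum over $c\in S$, the terms with $d\in S$ cancel by symmetry, which leaves
\[
\one_S^Tu=\sum_{c\in S}\kappa_cz_c+\sum_{c\in S,\ d\notin S}|\Delta_{cd}|(z_c-z_d)>0.\qedhere
\]
\end{proof}

\subsection{A favored alternative cannot drop}
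\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\bD\preceq_a\tD$, let $\theta$ and $\tth$ be the scores learned from these datasets, and let $\delta=\theta-\tth$ be the vector of drops.
Subtracting the two instances of~\eqref{eq:opt}, and writing $E_{\tD}=G+E_\bD$, we get
\begin{equation}
\label{eq:diff}
\delta=Xu,\qquad\text{where}\qquad
u/\sigma^2=\nabla G(\tth)+\big(\nabla E_\bD(\tth)-\nabla E_\bD(\theta)\big).
\end{equation}
Suppose that $\delta_a>0$, and let $S=\{c\in\cA:\delta_c\ge\delta_a\}$.
We evaluate $\one_S^Tu/\sigma^2$ term by term.
\begin{itemize}
\item Since $a\in S$, a term $\psi(\theta_a-\theta_b)$ of (E2) contributes $0$ if $b\in S$, and $\psi'(\tth_a-\tth_b)\le0$ otherwise.

\item A term $\varphi(\theta_c-\theta_d)$ of (E1) contributes $0$ unless exactly one of $c,d$ lies in $S$.
In that case we may assume $c\in S$ and $d\notin S$, since $t\mapsto\varphi(-t)$ is also convex.
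Then $\delta_c>\delta_d$, that is, $\tth_c-\tth_d<\theta_c-\theta_d$.
The contribution is therefore $\varphi'(\tth_c-\tth_d)-\varphi'(\theta_c-\theta_d)\le0$.
\end{itemize}
Thus $\one_S^Tu\le0$, which contradicts Lemma~\ref{lem:level}.
Hence $\theta_a\le\tth_a$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The monotonicity of linear GBT with a diffusion embedding follows from adding up the optimality conditions over the alternatives that dropped at least as much as the favored one.
The embedding enters only through Lemma~\ref{lem:level}, and the energy only through (E1) and (E2).
The same proof therefore allows each sample to have its own root law, as in~\cite{SCoRa}.
It also allows the Laplacian prior to be replaced by any finite sum of differentiable convex penalties on score differences.

\paragraph*{Limitations.}
The argument gives the direction in which a score moves, whereas the differential analysis of~\cite{FBBH} also gives a formula for its rate of change.
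We do not enlarge the class of embeddings known to yield monotonicity.

\begin{thebibliography}{10}

\bibitem{BFH}
Gilles Bareilles, Julien Fageot, L\^e-Nguy\^en Hoang, Peva Blanchard, Wassim Bouaziz, S\'ebastien Rouault, and El-Mahdi El-Mhamdi.
\newblock On monotonicity in AI alignment.
\newblock arXiv:2506.08998, 2025.

\bibitem{BT}
Ralph~A. Bradley and Milton~E. Terry.
\newblock Rank analysis of incomplete block designs: I. The method of paired comparisons.
\newblock {\em Biometrika}, 39(3/4):324--345, 1952.

\bibitem{CD}
Gustave Choquet and Jacques Deny.
\newblock Mod\`eles finis en th\'eorie du potentiel.
\newblock {\em Journal d'Analyse Math\'ematique}, 5:77--135, 1956.

\bibitem{DMS}
Claude Dellacherie, Servet Mart\'inez, and Jaime San~Mart\'in.
\newblock Inverse $M$-matrix, a new characterization.
\newblock arXiv:2002.09432, 2020.

\bibitem{FBBH}
Julien Fageot, Peva Blanchard, Gilles Bareilles, and L\^e-Nguy\^en Hoang.
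\newblock Generalizing while preserving monotonicity in comparison-based preference learning models.
\newblock In {\em Advances in Neural Information Processing Systems 38}, 2025. arXiv:2506.08616.

\bibitem{FFHV}
Julien Fageot, Sadegh Farhadkhani, L\^e-Nguy\^en Hoang, and Oscar Villemaud.
\newblock Generalized Bradley-Terry models for score estimation from paired comparisons.
\newblock In {\em Thirty-Eighth AAAI Conference on Artificial Intelligence}, pages 20379--20386, 2024.

\bibitem{SCoRa}
Julien Fageot, Matthias Grossglauser, L\^e-Nguy\^en Hoang, Matteo Tacchi-B\'enard, and Oscar Villemaud.
\newblock The benefits of diversity: Combining comparisons and ratings for efficient scoring.
\newblock arXiv:2602.08033, 2026.

\bibitem{GHL}
Julio Gonz\'alez-D\'iaz, Ruud Hendrickx, and Edwin Lohmann.
\newblock Paired comparisons analysis: an axiomatic approach to ranking methods.
\newblock {\em Social Choice and Welfare}, 42(1):139--169, 2014.

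\bibitem{MOS}
Juan~J. Manfredi, Adam~M. Oberman, and Alexander~P. Sviridov.
\newblock Nonlinear elliptic partial differential equations and $p$-harmonic functions on graphs.
\newblock arXiv:1212.0834, 2012.

\bibitem{NPP}
Ritesh Noothigattu, Dominik Peters, and Ariel~D. Procaccia.
\newblock Axioms for learning from pairwise comparisons.
\newblock In {\em Advances in Neural Information Processing Systems 33}, 2020.

\end{thebibliography}

\appendix

\section{Monotonicity with good embeddings}
\label{app:good}

In~\cite{FBBH}, an embedding is called \emph{good} if $e_a^T(I+XY)^{-1}X(e_a-e_b)\ge0$ for all $a,b\in\cA$ and all Laplacian matrices $Y$.
The inverse exists because $XY$ has the same eigenvalues as the positive semidefinite matrix $X^{1/2}YX^{1/2}$.
Our proof bypasses this notion, but the corresponding theorem also follows from~\eqref{eq:diff}, which holds for every embedding.

\begin{theorem}[{\cite[Theorem~3]{FBBH}}]
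If $x$ is good, then $\GBT_{f,\sigma,x,L}$ is monotone for every root law $f$, every $\sigma>0$ and every Laplacian matrix $L$.
\end{theorem}

\begin{proof}
We keep the notation of~\eqref{eq:diff}.
For each term of (E1), the derivative $\varphi'$ is nondecreasing, so
$\varphi'(\tth_c-\tth_d)-\varphi'(\theta_c-\theta_d)=-y\,(\delta_c-\delta_d)$ for some $y\ge0$.
Hence $\nabla E_\bD(\tth)-\nabla E_\bD(\theta)=-Y\delta$, where $Y$ is the sum of the Laplacian matrices $y\,(e_c-e_d)(e_c-e_d)^T$.
By (E2), $\nabla G(\tth)=-\sum_bp_b(e_a-e_b)$ with all $p_b\ge0$.
Equation~\eqref{eq:diff} becomes $(I+\sigma^2XY)\delta=-\sigma^2\sum_bp_bX(e_a-e_b)$.
Since $\sigma^2Y$ is a Laplacian matrix and $x$ is good,
\[
\delta_a=-\sigma^2\sum_bp_b\;e_a^T(I+\sigma^2XY)^{-1}X(e_a-e_b)\le0.\qedhere
\]
\end{proof}

\section{The favored alternative gains the most}
\label{app:most}

The next property is called \emph{fully pairwise monotonicity} in~\cite{BFH}, where it is proved for GBT without embeddings.

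\begin{proposition}
Under the hypotheses of Theorem~\ref{th:main}, let $\theta$ and $\tth$ be the scores learned from datasets $\bD\preceq_a\tD$.
Then $\tth_a-\theta_a\ge\tth_b-\theta_b$ for every $b\in\cA$.
\end{proposition}

\begin{proof}
With the notation of~\eqref{eq:diff}, suppose that $\delta_b<\delta_a$, and let $S=\{c\in\cA:\delta_c>\delta_b\}$.
The two sign checks of Section~\ref{sec:end} only use that $a\in S$ and that $\delta_c>\delta_d$ for $c\in S$, $d\notin S$.
They give $\one_S^Tu\le0$.
By Theorem~\ref{th:main}, $-\delta_b>-\delta_a\ge0$, so Lemma~\ref{lem:level}, applied to $-u$ and $b$, gives $\one_{\cA\setminus S}^Tu<0$.
Adding up, $\one_\cA^Tu<0$.
But $E_\bD$ and $G$ depend only on score differences, so their gradients have zero sum and $\one_\cA^Tu=0$, a contradiction.
\end{proof}

\end{document}
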